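# Detecting State Aliasing with the λ-Discrepancy and a Random Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The λ-discrepancy tests for partial observability by comparing two TD(λ) value estimates. It can vanish under every memoryless policy in an environment that requires memory, and it has been suggested that a randomly initialized memory may remove this failure. We determine when it does, and how large the memory must be. We characterize the environments whose discrepancy vanishes for every finite memory, and show that each has an optimal memoryless policy. In every other environment, almost every controller with $2r+3$ memory states has a nonzero discrepancy, where $r$ is the largest number of hidden states that share an observation. If observations reveal the time step, one bit of memory suffices. In general no fixed amount does: for horizon $H$, the number of memory states needed in the worst case lies between $\lfloor H/2\rfloor+1$ and $\lfloor H/2\rfloor+4$.

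## 1 Introduction

Temporal difference learning (Sutton, 1988) treats the agent's current observation as a Markov state. In many tasks, however, several hidden states are *aliased*: they produce the same observation but have different futures. A robot may receive the same readings in two corridors, and a single video frame does not show velocity. Detecting aliasing, and adding memory to resolve it, is an old theme in reinforcement learning (Whitehead and Ballard, 1991; Chrisman, 1992; McCallum, 1995).

Under aliasing, temporal difference and Monte Carlo estimates can converge to different values (Singh et al., 1994). Allen et al. (2024) turned this into a test, the *λ-discrepancy*, which is the difference between the TD(λ) fixed points for two values of λ. They also used it as a loss for learning memory. The test raises three questions:

- *Blindness.* In which environments does the discrepancy vanish, whatever memory the agent has?
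- *Optimality.* Can such an environment still require memory for optimal control?
- *Detection.* In the other environments, how much randomly chosen memory makes the discrepancy nonzero?

Allen et al. proved that the discrepancy vanishes in Markov decision processes, and that if it is nonzero for one policy then it is nonzero for almost all. They also gave a non-Markov environment, Parity Check, in which it vanishes for every memoryless policy. Their experiments show that almost any random one-bit memory exposes this example. They suggest that in general a random memory "may be enough to break symmetry" (their Section 3.3).

To our knowledge, this suggestion has been neither proved nor refuted. Koepernik et al. (2025) address the failures of the test by a different route, replacing the reward with other observable signals. For hidden Markov models with one aliased pair, Weiss and Nadler (2015) detect aliasing by comparing two-step statistics with composed one-step statistics. Their test uses a full transition matrix, while the λ-discrepancy sees only expected returns.

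**Main results.** We give necessary and sufficient conditions for blindness, checkable in polynomial time, and prove that blindness implies the optimality of a memoryless policy (Theorem 1). We then show that a random controller detects every environment that is not blind. The memory it needs is bounded by the number of states aliased to one observation, regardless of the size of the environment (Theorem 2). One bit is enough whenever observations reveal the time step (Theorem 3).

Without this property, every fixed memory size fails on some environment. We determine the required size as a function of the horizon to within three states (Theorem 4 and Corollary 2). As a function of the number $n$ of hidden states our bounds do not match, and we show that a bound of $O(\log n)$ is equivalent to a conjecture of Bogdanov and Wee (2005) in algebraic complexity (Theorem 5). All results concern whether the exact discrepancy is zero. We do not bound its magnitude.

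## 2 Definitions & Problem Setup

**Environments.** An environment has $n$ hidden states, finite sets $\mathcal O$ of observations and $\mathcal A$ of actions, and an initial distribution $p_0$. At time $t=0,1,\dots$ the state $s_t$ emits $o_t\sim\Phi(\cdot\mid s_t)$ and the agent chooses $a_t$. We call $x_t=(o_t,a_t)$ a *letter*, and always write $x=(o,a)$ and $x'=(o',a')$.

The reward is $R(s_t,x_t)$. The next state is drawn from row $s_t$ of a substochastic matrix $T_{x_t}$, whose missing mass ends the episode. Letting $R$ and $T$ depend on $o_t$ is a convenience, and includes the usual POMDP model. Policies see rewards only if these are part of the observations.

The *multiplicity* $r$ is the largest number of states that can emit the same observation. The *horizon* $H\le\infty$ is the largest possible number of steps in an episode. An environment is *layered* if each observation can occur at only one time step.

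**Words.** For a word $g=x_0\cdots x_{t-1}$, possibly empty, define
$$
D_x=\operatorname{diag}(\Phi(o\mid\cdot))\,T_x,\qquad D_g=D_{x_0}\cdots D_{x_{t-1}},\qquad P_o(g)=p_0D_g\,\Phi(o\mid\cdot).
$$
Thus $P_o(g)$ is the probability of seeing the observations of $g$ and then $o$, given the actions of $g$. The history $(g,o)$ and the word $u=gx$ are *feasible* if $P_o(g)>0$. For such $u$, let $p(o'\mid u)=P_{o'}(u)/P_o(g)$, and let $R(u)$ be the conditional mean of the reward at the last step of $u$. Terms with a zero probability factor are omitted from all sums.

**Controllers.** A *$k$-state controller* $c=(\nu,\pi,\mu)$ has a memory $m_t$ with $k$ possible values, and draws
$$
m_0\sim\nu,\qquad a_t\sim\pi(\cdot\mid o_t,m_t),\qquad m_{t+1}\sim\mu(\cdot\mid x_t,m_t).
$$
It is *positive* if all these probabilities are positive. "Almost every" refers to Lebesgue measure on the product of simplices that parametrizes $c$.

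Write $u_t=x_0\cdots x_t$. For a word $u$ of length $t+1$, its *occupancy* is $d(u,m)=\gamma^t\Pr(u_t=u,\ m_t=m)$, where $\gamma$ is the discount factor. It factors as
$$
d(gx,m)=w(g,m)\,P_o(g)\,\pi(a\mid o,m),
$$
where $w$ depends only on $\gamma$ and the controller. An *entry* $(x,m)$ is *visited* if $d(gx,m)>0$ for some $g$.

**The discrepancy.** A *table* $Q$ assigns a number to each entry. The expected λ-return $q=q^\lambda_{c,Q}$ is the unique bounded solution of
$$
q(u,m)=R(u)+\gamma\sum_{m',x'}\mu(m'\mid x,m)\,p(o'\mid u)\,\pi(a'\mid o',m')\big[(1-\lambda)Q(x',m')+\lambda\, q(ux',m')\big],
\tag{1}
$$
where $x$ is the last letter of the feasible word $u$. The TD(λ) fixed point $Q^\lambda$ is the table satisfying
$$
\sum_g d(gx,m)\big[q^\lambda_{c,Q}(gx,m)-Q(x,m)\big]=0\qquad\text{for all }(x,m).
\tag{2}
$$
On visited entries, (2) is the fixed point equation of a sup-norm contraction with modulus $\gamma(1-\lambda)/(1-\gamma\lambda)$. Its solution is therefore unique there, and bounded by $\max|R|/(1-\gamma)$. We set unvisited entries to zero.

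For $\lambda=1$, the function $q^1$ is the true expected return, and $Q^1$ is its average over the histories of each entry. The *discrepancy* of $c$ is
$$
\Lambda(c)=\|Q^{\lambda_1}-Q^{\lambda_2}\|_\infty .
$$
An environment is *blind* if $\Lambda(c)=0$ for every controller, of any finite size.

**Assumptions.** Throughout we assume:

- **(A1)** The discount $\gamma\in(0,1)$ and two distinct values $\lambda_1,\lambda_2\in[0,1]$ are fixed.
- **(A2)** Every observation occurs in some feasible history.

The second assumption only discards unused symbols. Our controllers may start in a random memory state. The same effect is obtained from a fixed initial state by opening each episode with a start symbol.

## 3 Decomposing the discrepancy

We first reduce statements about random controllers to the construction of a single controller, which may be degenerate. The following lemma extends the genericity theorem of Allen et al. (2024). Proofs are in the Appendix.

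**Lemma 1.** *If $c_j\to c$, then the tables $Q^\lambda$ of $c_j$ converge to that of $c$ on every entry visited by $c$. If some controller with at most $k$ states has $\Lambda\ne0$, then almost every $k$-state controller has $\Lambda\neq0$.*

**Aliased part.** Replacing the true value $q^1$ by the table $Q^1$ merges all histories of an entry. The expected error of doing so one step after the word $u$ is
$$
U(u,m')=\sum_{x'}p(o'\mid u)\,\pi(a'\mid o',m')\big[q^1(ux',m')-Q^1(x',m')\big].
\tag{3}
$$

**Lemma 2.** *If $d(u,m)>0$, then*
$$
q^\lambda_{c,Q^1}(u,m)=q^1(u,m)-\gamma(1-\lambda)\,\mathbb E\Big[\sum_{j\ge0}(\gamma\lambda)^j\,U(u_{t+j},m_{t+j+1})\ \Big|\ u_t=u,\ m_t=m\Big].
\tag{4}
$$
*In particular, if $U(u_t,m_{t+1})=0$ almost surely for all $t$, then $Q^\lambda=Q^1$ for every λ.*

The converse fails, because (2) averages $U$ over histories and the terms can cancel. We prevent cancellation by using a few memory states to reweight the histories.

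**Scanners.** A *linear statistic* is a function $F(g)=p_0D_g\varphi$ with $\varphi\in\mathbb R^n$. One example is $P_o$. Another is $g\mapsto P_o(g)\,q^\lambda_{c,Q}(gx,m)$, since the conditional λ-return is an average over the current hidden state.

A *$\kappa$-state scanner* consists of a number $\zeta_0$, a row vector $\zeta\in\mathbb R^\kappa$, matrices $K_x\in\mathbb R^{\kappa\times\kappa}$ and columns $y_x\in\mathbb R^\kappa$. All are nonnegative, with $\zeta_0+\zeta\mathbf 1\le1$ and $K_x\mathbf 1+y_x\le\mathbf 1$. They describe entry into, motion within, and exit from $\kappa$ memory states. Put $\bar\omega(g)=(\gamma/|\mathcal A|)^{|g|}$ and define
$$
\omega(\emptyset)=\zeta_0,\qquad \omega(g)=\bar\omega(g)\,\zeta K_{x_0}\cdots K_{x_{t-2}}\,y_{x_{t-1}},\qquad \langle\omega,F\rangle=\sum_g\omega(g)F(g).
\tag{5}
$$
We call $\kappa$ *faithful* for an environment if, for every nonzero linear statistic $F$, almost every $\kappa$-state scanner has $\langle\omega,F\rangle\ne0$.

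**Lemma 3.** *The number $\kappa=\min\{\lfloor H/2\rfloor,\ \lfloor n/2\rfloor,\ 2r-1\}$ is faithful.*

The first two bounds use the theorem of Amitsur and Levitzki (1950), which we also need for our lower bounds. It states that the standard polynomial
$$
S_{2k}(M_1,\dots,M_{2k})=\sum_\sigma\operatorname{sgn}(\sigma)\,M_{\sigma(1)}\cdots M_{\sigma(2k)}
\tag{6}
$$
vanishes on all real $k\times k$ matrices, and that no nonzero noncommutative polynomial of degree below $2k$ does. Bogdanov and Wee (2005) used it in the same way for identity testing.

The third bound uses the fact that the past affects the future only through the states aliased to the current observation. This factorization goes back to Gilbert (1959), and for one aliased pair it gives the rank-one statistic of Weiss and Nadler (2015). We combine it with a graph coloring to isolate one word with a small automaton. For other isolating automata, see Arvind et al. (2017).

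## 4 Blindness and Optimality

Let $v(u)$ be the expected return from the last step of $u$ when all later actions are uniformly random.

An observation $o$ is *decisive* if $v(gx)$ depends on $a$ for some feasible $(g,o)$. Draw an edge $o\to o'$ if $o'$ directly follows $o$ in some feasible history. An observation is *live* if a path of length zero or more leads from it to a decisive one.

Two observations $o,o'$ are *twins* if $P_o$ is a positive multiple of $P_{o'}$. Within a class $C$ of twins we have $P_o=\rho_oP_C$, where $P_C=\sum_{o\in C}P_o$ and the constants $\rho_o$ sum to one. Which member of $C$ appears is thus independent of the past.

**Theorem 1.** *An environment is blind if and only if both of the following hold.*

- **(C1)** *There are functions $Q_0$ and $b$ such that $v(gx)=Q_0(x)+b(g,o)$ for all feasible $gx$, and $\sum_{o\in C}P_o(g)\,b(g,o)=0$ for every word $g$ and every class $C$ of twins.*
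- **(C2)** *For every live $o'$, the probability $p(o'\mid u)$ depends only on the last letter of the feasible word $u$.*

*In a blind environment, some deterministic memoryless policy is optimal from every feasible history, among all history-dependent policies. For rational data, blindness can be decided in polynomial time.*

In particular, blindness does not depend on the choice of $\lambda_1,\lambda_2$. The test misses just two kinds of dependence on the past. One is an action-independent term in the value that averages to zero over twins. The other concerns transitions to observations after which actions no longer matter. When neither can occur, the test recognizes the Markov property itself.

**Corollary 1.** *Suppose all observations are live and no two are twins. Then the environment is blind if and only if $R(u)$ and $p(\cdot\mid u)$ depend only on the last letter of $u$.*

## 5 Detection with a random memory

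### 5.1 General environments

**Theorem 2.** *If an environment is not blind and*
$$
k\ \ge\ \min\{\lfloor H/2\rfloor,\ \lfloor n/2\rfloor,\ 2r-1\}+4,
$$
*then almost every $k$-state controller has $\Lambda\ne0$.*

This theorem and the necessity part of Theorem 1 both follow from the next lemma.

**Lemma 4.** *Let $\kappa$ be faithful. If $\Lambda=0$ for all controllers with $\kappa+4$ states, then (C1) and (C2) hold.*

**High level description.** The proof adds memory states that are entered rarely. They barely change the rest of the table, but each has its own equations (2). There are four steps:

1. Use a scanner to show that $U$ vanishes after every history, for all three-state controllers.
2. Vary the action and the next memory state, to show that the history affects all values through one common term $b$.
3. Compare two continuations, to recover the transition probabilities into live observations.
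4. Mix two weightings of the histories, to show that $b$ averages to zero over each class of twins.

**Remark.** Any learned finite memory can be made part of the environment, with hidden state $(s,m)$ and observation $(o,m)$. This does not increase $r$. Hence $\lceil\log_2(2r+3)\rceil$ further bits suffice to audit a learned memory of any size. If no policy based on $(o,m)$ is optimal, a random controller with these extra bits has a nonzero discrepancy almost surely.

### 5.2 Layered environments

Episodic problems are often modeled with the time step included in the observation. A memory state can then play different roles at different times.

**Theorem 3.** *If a layered environment is not blind, then almost every two-state controller has $\Lambda\ne0$.*

One state is not enough, as the case $k=1$ of Theorem 4(i) is a layered environment.

### 5.3 Lower bounds

When symbols can occur at different times, the controller applies the same matrices in different orders, and (6) forces cancellation. Navascués and Vértesi (2018) exploit the same phenomenon for matrix product states.

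**Theorem 4.** *Let $k\ge1$.*

1. *(i) There is an environment of horizon $2k$ that is not blind, in which every $k$-state controller has $Q^\lambda=0$ for all λ.*
2. *(ii) There is an environment of horizon $4k+1$, with at most $8k4^k+2$ states, in which every $k$-state controller has $Q^\lambda=0$ for all λ. Its only reward is $\pm1$ at the last step. Every $k$-state controller earns $0$ on average, while an optimal policy always earns $1$.*
3. *(iii) If only $\lambda\in\{0,1\}$ is considered, (ii) holds with horizon $2k+1$.*

Let $k_{\rm hor}(H)$ be the least $k$ such that every non-blind environment of horizon at most $H$ has a $k$-state controller with $\Lambda\ne0$. Theorems 2 and 4(i) give the following.

**Corollary 2.** *For every $H\ge2$,*
$$
\lfloor H/2\rfloor+1\ \le\ k_{\rm hor}(H)\ \le\ \lfloor H/2\rfloor+4 .
$$

### 5.4 Dependence on the number of states

Define $k_{\rm st}(n)$ in the same way, for environments with at most $n$ states. Theorems 2 and 4(ii) give
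$$
\tfrac12\log_2n-O(\log\log n)\ \le\ k_{\rm st}(n)\ \le\ \lfloor n/2\rfloor+4 .
$$
We do not close this gap, but we identify it with a known problem.

An *algebraic branching program* is a layered graph with one source and one sink, whose edges carry real linear forms in noncommuting variables. It computes the sum, over all paths from source to sink, of the ordered products of the labels. Let $I(s)$ be the largest $k$ such that some program with at most $s$ vertices computes a nonzero polynomial vanishing on all real $k\times k$ matrices. Put $I(s)=0$ if there is no such $k$. Bogdanov and Wee (2005) conjectured that such identities require programs of size $2^{\Omega(k)}$, that is, $I(s)=O(\log s)$. We know of no proof.

**Theorem 5.** *For all $s,n\ge2$ we have $k_{\rm st}(2s+2)>I(s)$ and $k_{\rm st}(n)\le I(n^2)+5$. Hence $k_{\rm st}(n)=O(\log n)$ if and only if the Bogdanov–Wee conjecture holds over the reals.*

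## 6 Examples

**A blind environment that is not Markov.** Fair coins $\xi_1,\xi_2\in\{\pm1\}$ are shown at times $0$ and $1$, using separate symbols. The reward at time $1$ is $\xi_1\xi_2$, whatever the action. The two symbols of the second coin are twins, (C1) holds with $b=\xi_1\xi_2$ at time $1$, and no observation is live. No amount of memory produces a discrepancy.

**Parity Check.** Add a third step with a constant observation, and instead pay $a\xi_1\xi_2$ for the action $a\in\{\pm1\}$ taken there. Let the memory start in state $1$, stay there after coin $i$ with probability $(1+\epsilon_i\xi_i)/2$, and otherwise move to an absorbing state $0$. Actions are uniform, except that state $1$ plays $+1$ at the last step. At time $1$ in state $1$,
$$
Q^1=\gamma\,\frac{1+\epsilon_2\xi_2}{2}\,\epsilon_1\xi_2,\qquad Q^0=\gamma\,\frac{1+\epsilon_2\xi_2}{2}\,\epsilon_1\epsilon_2 .
$$
The difference is $\gamma\epsilon_1\xi_2(1-\epsilon_2^2)/2$, which is nonzero for almost all $\epsilon_1,\epsilon_2\in(-1,1)$.

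**An environment that defeats one bit.** Show four symbols in uniformly random order, then ask for the sign of the permutation. This is Theorem 4(iii) with $k=2$. Although the task requires memory, TD(0) and Monte Carlo agree for every one-bit memory and every policy that uses it.

## A Proofs for Section 3 (Decomposing the discrepancy)

### A.1 Proof of Lemma 1

Let $\tilde q(s,x,m)$ be the expected λ-return given the current hidden state, letter and memory. It solves a finite nonsingular linear system, so it is affine in $Q$, and rational and continuous in $c$. The function $q(gx,m)$ is its average under the law of $s$ given $(g,o)$, and this law does not involve the controller. Hence $q$ is continuous in $(c,Q)$, uniformly over words.

If $c_j\to c$, the occupancies converge pointwise. Their total at time $t$ is at most $\gamma^t$, so they also converge in $\ell^1$. The tables are bounded, and each of their limit points therefore solves (2) for $c$. Uniqueness on visited entries proves the first claim.

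By (A2), a positive controller visits every entry. The discounted occupancy of $(s,x,m)$ is rational in $c$, since it too solves a finite linear system. Thus (2) is a finite nonsingular system with rational coefficients, and $Q^{\lambda_1}-Q^{\lambda_2}$ is a rational function on the positive $k$-state controllers.

This function is either nonzero almost everywhere or identically zero. In the latter case, the first claim gives $\Lambda=0$ for all $k$-state controllers. These include the smaller controllers, padded with unvisited states. ∎

### A.2 Proof of Lemma 2

Let $\Delta=q^1-q^\lambda_{c,Q^1}$. Subtracting the two instances of (1) gives
$$
\Delta(u,m)=\mathbb E\big[\gamma(1-\lambda)\,U(u,m_{t+1})+\gamma\lambda\,\Delta(u_{t+1},m_{t+1})\ \big|\ u_t=u,\ m_t=m\big],
$$
where terms after the end of the episode are zero. Iterating proves (4). If $U$ vanishes almost surely, then $\Delta=0$ wherever $d>0$, so $Q^1$ solves (2) for every λ. ∎

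### A.3 Proof of Lemma 3

Let $F(g)=p_0D_g\varphi$ be nonzero. The matrix $(\gamma/|\mathcal A|)\sum_xD_x\otimes K_x$ has row sums at most $\gamma$. Summing its geometric series shows that $\langle\omega,F\rangle$ is a rational function of the scanner. It suffices to show that its power series at the origin is nonzero.

Let $\ell$ be the least length of a word with $F\ne0$. If $\ell=0$, the coefficient of $\zeta_0$ is nonzero. Otherwise, the series has a homogeneous part proportional to
$$
\sum_{|g|=\ell}F(g)\,\zeta K_{x_0}\cdots K_{x_{\ell-2}}\,y_{x_{\ell-1}}.
\tag{7}
$$
We need only find real $\zeta,K_x,y_x$, with no constraints, that make (7) nonzero.

**The bounds in $H$ and $n$.** Since $p_0D_g=0$ for $|g|\ge H$, we have $\ell\le H-1$. Split a word of length $\ell$ with $F\neq0$ as $g_ig_i'$, where $|g_i|=i$ and $0\le i\le\ell$. The matrix
$$
F(g_ig_j')=(p_0D_{g_i})(D_{g_j'}\varphi)
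$$
has rank at most $n$. Its diagonal is nonzero, and it vanishes for $i<j$ by the minimality of $\ell$. Hence $\ell\le n-1$.

If $\kappa=\lfloor\min(H,n)/2\rfloor$, it follows that $\ell-1<2\kappa$. For some letter $x$, the polynomial in the $K$'s that stands between $\zeta$ and $y_x$ in (7) is nonzero. By the Amitsur–Levitzki theorem it takes a nonzero value on $\kappa\times\kappa$ matrices. Choose $\zeta$ and $y_x$ to select a nonzero entry, and set the other $y$'s to zero.

**The bound in $r$.** Let $\mathcal W$ be the set of words of length $\ell$ with $F\ne0$. We claim that each observation $o$ occurs at no more than $r$ positions, over all words of $\mathcal W$ together.

Suppose it occurs at positions $t_1<\dots<t_N$, in words $g_jg_j'\in\mathcal W$ with $|g_j|=t_j$. As before, the matrix $F(g_ig_j')$ is triangular with nonzero diagonal. Each $g_j'$ begins with the observation $o$, so the columns $D_{g_j'}\varphi$ are supported on the states that can emit $o$. The rank is therefore at most $r$, and $N\le r$.

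Fix $x_0\cdots x_{\ell-1}\in\mathcal W$. Draw an arc from position $i$ to position $j\ne i$ if the observation of $x_i$ occurs at position $j$ in some word of $\mathcal W$. Out-degrees are at most $r-1$, so every subgraph has a vertex of total degree at most $2r-2$. Hence there is a proper coloring $\chi$ with $2r-1$ colors. With $e_i$ the unit columns, set
$$
\zeta=e_{\chi(0)}^\top,\qquad K_x=\sum_{i\le\ell-2:\ x_i=x}e_{\chi(i)}e_{\chi(i+1)}^\top,\qquad y_x=\mathbf 1\{x=x_{\ell-1}\}\,e_{\chi(\ell-1)} .
$$
Suppose a word of $\mathcal W$ has the letter $x$ at position $j\le\ell-2$. Any $i\neq j$ with $x_i=x$ has an arc to $j$, so $\chi(i)\ne\chi(j)$. Thus $e_{\chi(j)}^\top K_x$ equals $e_{\chi(j+1)}^\top$ if $x=x_j$, and is zero otherwise. Only the fixed word contributes to (7), which equals $F(x_0\cdots x_{\ell-1})\ne0$. ∎

## B Proofs for Section 4 (Blindness and Optimality)

Throughout the rest of the Appendix, let
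$$
\bar v(x)=\frac{\sum_g\bar\omega(g)P_o(g)\,v(gx)}{\langle\bar\omega,P_o\rangle}.
$$
This is the table $Q^1$ of the one-state uniform controller.

### B.1 Proof of Theorem 1

Necessity of (C1) and (C2) follows from Lemma 3 and Lemma 4. The latter is proved in Appendix C.1 without using Theorem 1.

**Sufficiency.** Assume (C1) and (C2). The advantage of the uniform policy at a feasible word $gx$ is
$$
A(x)=Q_0(o,a)-\frac1{|\mathcal A|}\sum_{\tilde a}Q_0(o,\tilde a).
$$
It vanishes unless $o$ is decisive. For any controller, telescoping the Bellman equation of $v$ gives the performance difference identity (Kakade and Langford, 2002):
$$
q^1(u,m)=v(u)+\mathbb E\Big[\sum_{j\ge1}\gamma^jA(x_{t+j})\ \Big|\ u_t=u,\ m_t=m\Big].
\tag{8}
$$
A continuation that ends at a decisive observation passes only through live ones. By (C2), its probability depends only on $m$ and the last letter of $u$. Hence there is a table $G$ such that, on visited entries,
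$$
q^1(gx,m)=G(x,m)+b(g,o),\qquad Q^1(x,m)=G(x,m)+\bar b(o,m),
$$
where
$$
\bar b(o,m)=\frac{\sum_gw(g,m)P_o(g)\,b(g,o)}{\sum_gw(g,m)P_o(g)}.
$$
Since $P_o=\rho_oP_C$, condition (C1) gives
$$
\sum_{o\in C}\rho_o\,\bar b(o,m)=\frac{\sum_gw(g,m)\sum_{o\in C}P_o(g)\,b(g,o)}{\sum_gw(g,m)P_C(g)}=0
\tag{9}
$$
whenever the denominator is positive.

Now let $u$ be feasible with $w(u,m')>0$. Then
$$
U(u,m')=\sum_op(o\mid u)\big[b(u,o)-\bar b(o,m')\big].
$$
Within a class, $p(o\mid u)$ is proportional to $\rho_o$. The first part of the sum vanishes by (C1), and the second by (9). Lemma 2 gives $\Lambda=0$.

**Optimality.** By the same telescoping, the value of any policy from a feasible history is the value of the uniform policy plus $\mathbb E\sum_{j\ge0}\gamma^jA(x_{t+j})$. This last term is the return in a finite Markov decision process. Its states are the live observations, its rewards are $A$, its transitions are given by (C2), and it stops at the first observation that is not live. This process has a deterministic stationary policy that is optimal from every state. Extend that policy arbitrarily to the other observations.

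**Complexity.** A basis for the span of the vectors $p_0D_g$ can be computed in polynomial time (Tzeng, 1992). We can therefore test whether a linear statistic vanishes, and whether two are proportional. This identifies the twins, the edges $o\to o'$, and the decisive and live observations.

By (9) for the uniform controller, if (C1) holds then it holds with $Q_0=\bar v$. With this choice, (C1) says that polynomially many explicit linear statistics vanish. Condition (C2) says that $g\mapsto P_{o'}(gx)$ is a scalar multiple of $P_o$, for every letter $x$ and live $o'$. ∎

### B.2 Proof of Corollary 1

Suppose the environment is blind. With no twins, (C1) forces $b=0$. With all observations live, (C2) makes $p(\cdot\mid u)$ a function of the last letter. The Bellman equation of $v$ then does the same for $R(u)$. Conversely, if $R(u)$ and $p(\cdot\mid u)$ depend only on the last letter, so does $v$, and both conditions hold. ∎

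## C Proofs for Section 5 (Detection)

### C.1 Proof of Lemma 4

To *attach* a scanner with weight $\varepsilon$, we add its $\kappa$ states to a controller and choose a *target* state and a *default* state. With probability $\varepsilon$, the initial memory is drawn as follows. It is the target with probability $\zeta_0$, a scanner state according to $\zeta$, and the default otherwise.

Scanner states act uniformly. On the letter $x$ they move among themselves according to $K_x$, to the target according to $y_x$, and otherwise to the default. The scanner thus contributes exactly $\varepsilon\,\omega(g)$ to $w(g,\text{target})$.

**Step 1: $U$ vanishes after every history.** Let $c$ be a positive controller with at most three states. By hypothesis $Q^{\lambda_1}=Q^{\lambda_2}$. Call this table $Q$, and put $q_i=q^{\lambda_i}_{c,Q}$ and
$$
J_i(u,m')=\sum_{x'}p(o'\mid u)\,\pi(a'\mid o',m')\big[(1-\lambda_i)Q(x',m')+\lambda_i\,q_i(ux',m')\big].
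$$

Fix a state $m'$ of $c$. Add a state $\alpha$ that acts uniformly and moves to $m'$. Attach a scanner with weight $\varepsilon$, target $\alpha$, and any state of $c$ as default. The result has at most $\kappa+4$ states, so its two tables agree.

By Lemma 1, these tables tend to $Q$ on the states of $c$ as $\varepsilon\to0$. Only states of $c$ follow $\alpha$. Hence the expected $\lambda_i$-return at $(u,\alpha)$ tends to $R(u)+\gamma J_i(u,m')$, uniformly in $u$.

Subtract the two equations (2) at the entry $(x,\alpha)$, divide by $\varepsilon$, and let $\varepsilon\to0$. We obtain $\langle\omega,F\rangle=0$ for the linear statistic
$$
F(g)=P_o(g)\,\big[J_1(gx,m')-J_2(gx,m')\big].
$$
This holds for every scanner, so faithfulness gives $J_1=J_2$. By (1), $q_1=q_2$. Call this function $q$. Then
$$
0=J_1-J_2=(\lambda_1-\lambda_2)\sum_{x'}p(o'\mid u)\,\pi(a'\mid o',m')\big[q(ux',m')-Q(x',m')\big].
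$$
Consequently $q$ also solves (1) with $\lambda=1$. Thus $q=q^1$, $Q=Q^1$ by (2), and
$$
U(u,m')=0\qquad\text{for all feasible nonempty }u\text{ and all }m'.
\tag{10}
$$

**Step 2: a common residual.** A *tail* consists of two memory states, $0$ and $1$. State $0$ acts uniformly and is absorbing. State $1$ acts arbitrarily and moves within $\{0,1\}$. Let $v_i(u)$ be the expected return from the last step of $u$ when the memory then moves to state $i$, so that $v_0=v$. Define $\bar v_i$ from $v_i$ as $\bar v$ was defined from $v$. We claim that
$$
v_i(gx)=\bar v_i(x)+b(g,o)\qquad\text{for all feasible }gx\text{ and }i\in\{0,1\},
\tag{11}
$$
where $b$ depends neither on $a$, nor on $i$, nor on the tail.

For each $o$, choose an action $a_o$ and a state $i_o\in\{0,1\}$, and put $x_o=(o,a_o)$. Add a state $\beta$ that on $o$ plays $a_o$ and moves to $i_o$. Let the memory start in $\beta$ with probability $\eta\in(0,1)$, and otherwise in $0$. Let state $0$ move to $\beta$ with probability $\eta$ at each step.

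All entries $(x_o,\beta)$ are visited. Approximating this controller by positive ones, Lemma 1 extends (10) to it for $m'=\beta$.

Now let $\eta\to0$. Then $q^1(gx_o,\beta)\to v_{i_o}(gx_o)$ uniformly in $g$. Also $d(gx_o,\beta)/\eta\to\bar\omega(g)P_o(g)$, and the total of these ratios at time $t$ is at most $\gamma^t$. Hence $Q^1(x_o,\beta)\to\bar v_{i_o}(x_o)$, and (10) becomes
$$
\sum_op(o\mid g)\big[v_{i_o}(gx_o)-\bar v_{i_o}(x_o)\big]=0\qquad\text{for all feasible nonempty }g.
\tag{12}
$$

Changing $(a_o,i_o)$ at a single $o$ shows that the bracket does not depend on this choice, whenever $g\ne\emptyset$ and $(g,o)$ is feasible. For each $o$ and each choice, the brackets sum to zero over $g$ with weights $\bar\omega(g)P_o(g)$. So the same holds for $g=\emptyset$.

Taking $i=0$ shows that $b$ does not depend on the tail, which proves (11). Put $Z_o(g)=P_o(g)\,b(g,o)$, a linear statistic. We have also shown
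$$
\sum_op(o\mid u)\,b(u,o)=0\quad(u\ne\emptyset),\qquad\qquad\langle\bar\omega,Z_o\rangle=0 .
\tag{13}
$$

**Step 3: transitions.** By (11), the advantage $A(x)$ of the uniform policy depends only on the letter. Let $\pi'$ play an action maximizing $A$ at decisive observations, and act uniformly elsewhere. Then $\sum_a\pi'(a\mid o)A(o,a)$ is positive at decisive $o$, and zero elsewhere.

List the live observations as $o^1,\dots,o^N$, in nondecreasing order of graph distance to the decisive set. Fix $j$ and let $L=\{o^1,\dots,o^j\}$. Consider the tail whose state $1$ behaves as follows. On $o\in L$ it follows $\pi'$ and stays in state $1$. On $o\notin L$ it acts uniformly and moves to $0$.

Let $W(g,o)$ be the value of the history $(g,o)$ in state $1$, minus its value in state $0$. Then $W=0$ for $o\notin L$, and for $o\in L$,
$$
W(g,o)=\sum_a\pi'(a\mid o)\big[A(x)+(v_1-v_0)(gx)\big].
\tag{14}
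$$
By (11), $v_1-v_0$ depends only on the last letter. Hence $W(g,o)=W(o)$, and
$$
(v_1-v_0)(u)=\gamma\sum_{o'\in L}p(o'\mid u)\,W(o').
\tag{15}
$$

Equations (14) and (15) give $\min W\ge\gamma\min(0,\min W)$, so $W\ge0$. In fact $W>0$ on $L$, by induction along the list. At a decisive observation this follows from (14). Any other $o\in L$ has an edge to an earlier member of the list. Evaluating (14) and (15) on a history that realizes this edge gives $W(o)>0$.

We now use induction on $j$. The left side of (15) depends only on the last letter of $u$, and by the induction hypothesis so do the terms for $o^1,\dots,o^{j-1}$. Since $W(o^j)>0$, the same is true of $p(o^j\mid u)$. This proves (C2).

**Step 4: twins.** Fix $\theta>0$. Take three states $0,\alpha,\beta$, all acting uniformly. State $\alpha$ moves to $\beta$, and $\beta$ moves to $0$. State $0$ moves to $\beta$ with probability $\varepsilon$, moves to $\alpha$ with probability $\varepsilon^2$, and otherwise stays. The initial probabilities of $\beta$ and $\alpha$ are also $\varepsilon$ and $\varepsilon^2$. Attach a scanner with weight $\theta\varepsilon$, target $\beta$ and default $0$, and give the remaining initial mass to $0$. There are $\kappa+3$ states.

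As $\varepsilon\to0$,
$$
w(g,\beta)/\varepsilon\to\bar\omega(g)+\theta\omega(g),\qquad w(g,\alpha)/\varepsilon^2\to\bar\omega(g).
$$
The rescaled occupancies have total $O(\gamma^t)$ at time $t$, so they converge in $\ell^1$.

Let $\lambda\in\{\lambda_1,\lambda_2\}$. By Lemma 1, and by Step 1 applied to the one-state uniform controller, the table on state $0$ tends to $\bar v$. The expected λ-returns at $(u,0)$ and $(u,\beta)$ tend to $v(u)$. Using (11) and (13), we get $Q^\lambda(x,\beta)\to\bar v(x)+b_\theta(o)$, where
$$
b_\theta(o)=\frac{\theta\langle\omega,Z_o\rangle}{\langle\bar\omega,P_o\rangle+\theta\langle\omega,P_o\rangle}.
\tag{16}
$$
By (1) and (13), the expected λ-return at $(u,\alpha)$ tends to
$$
v(u)+\gamma(1-\lambda)\sum_op(o\mid u)\,b_\theta(o).
$$
Subtract the two equations (2) at $(x,\alpha)$, sum over $x$, divide by $\varepsilon^2$, and take the limit. This gives
$$
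\sum_oN_o\,b_\theta(o)=0\qquad\text{for all }\theta>0,
\tag{17}
$$
with $N_o=\sum_{u\ne\emptyset}\bar\omega(u)P_o(u)$.

Write $N_C$ and $Z_C$ for the sums over a class $C$, so that $N_o=\rho_oN_C$. Put $t_C=\langle\omega,P_C\rangle/\langle\bar\omega,P_C\rangle$. Then (17) reads
$$
\sum_C\frac{N_C\,\langle\omega,Z_C\rangle}{\langle\bar\omega,P_C\rangle}\cdot\frac{\theta}{1+\theta t_C}=0 .
$$

For distinct classes $C,C'$, the linear statistic $P_C/\langle\bar\omega,P_C\rangle-P_{C'}/\langle\bar\omega,P_{C'}\rangle$ is nonzero. By faithfulness, the numbers $t_C$ are distinct for almost every scanner. The functions $\theta\mapsto\theta/(1+\theta t_C)$ are then linearly independent. So $N_C\langle\omega,Z_C\rangle=0$ for almost every scanner.

If $N_C>0$, faithfulness gives $Z_C=0$. If $N_C=0$, then $Z_C$ is supported on the empty word, and it vanishes by (13). Together with (11), this proves (C1). ∎

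### C.2 Proof of Theorem 2

Let $\kappa$ be as in Lemma 3. If the environment is not blind, then (C1) or (C2) fails, by the sufficiency part of Theorem 1. By Lemma 4, some controller with $\kappa+4$ states has $\Lambda\ne0$. Lemma 1 completes the proof. ∎

### C.3 Proof of Theorem 3

Suppose $\Lambda=0$ for all two-state controllers. By Lemma 1 and Theorem 1, it suffices to prove (C1) and (C2). Since observations reveal the time, controllers may use time-dependent rules.

Say that a word lies in layer $\tau$ if its last letter occurs at time $\tau$. There are finitely many layers, and twins occur at the same time. We prove (11), (C1) and (C2) for the words of each layer, by backward induction. In layer $0$ they are trivial with $b=0$, since each observation has only one history there.

Let $\tau\ge1$, and assume the claims for all later layers. For a word in layer $t$, the proof that $U=0$ in Appendix B.1 uses (C1) and (C2) only in layers after $t$. So $U$ vanishes almost surely in layers $\tau$ and above, for every controller.

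In a layered environment, equation (2) expresses the table on each layer through later layers only. Hence (4) gives $Q^\lambda=Q^1$ in layers $\tau$ and above. For a visited entry in layer $\tau-1$, it gives
$$
Q^\lambda(x,m)=Q^1(x,m)-\gamma(1-\lambda)\,\mathbb E\big[U(u_{\tau-1},m_\tau)\mid x_{\tau-1}=x,\ m_{\tau-1}=m\big].
$$
Thus every two-state controller satisfies
$$
\sum_gd(gx,m)\sum_{m'}\mu(m'\mid x,m)\,U(gx,m')=0\qquad\text{for all }(x,m)\text{ in layer }\tau-1.
\tag{18}
$$

**The common residual and (C2).** Fix a feasible word $g$ of length $\tau$, a tail, and choices $(a_o,i_o)$. Before time $\tau$, act uniformly, and let the memory be $1$ exactly when the preceding letters agree with $g$. At time $\tau$, put the memory in state $1$ in all cases. There, play $a_o$, move to $i_o$, and then run the tail.

In state $1$, the entry given by the last letter of $g$ is reached only by $g$. For this entry, (18) is exactly (12). As in Step 2, we obtain (11) and (13) for the observations at time $\tau$. Step 3, applied to the live observations at times after $\tau$, then gives (C2) in layer $\tau$.

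**Twins.** Choose numbers $z_x\in(0,1)$ and act uniformly throughout. Start in state $1$ with probability $\theta\varepsilon$. In each of the first $\tau$ updates, state $1$ stays with probability $z_x$ on the letter $x$, and otherwise moves to $0$. State $0$ stays, except that in the update leading to time $\tau$ it moves to $1$ with probability $\varepsilon$. Later updates are arbitrary.

For $|g|=\tau$, put $\omega(g)=\bar\omega(g)\prod_tz_{x_t}$, and define $b_\theta$ by (16). As $\varepsilon\to0$, the table $Q^1$ in layer $\tau$ tends to $\bar v$ on state $0$, and to $\bar v+b_\theta$ on state $1$. By (13), for $u$ in layer $\tau-1$,
$$
U(u,0)\to0,\qquad U(u,1)\to-\sum_op(o\mid u)\,b_\theta(o).
$$

Sum (18) over $x$ with $m=1$, divide by $\theta\varepsilon$, and take the limit. We get (17), summed over the observations at time $\tau$, with $N_o=\langle\omega,P_o\rangle>0$. Again $N_o=\rho_oN_C$.

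Distinct feasible words of length $\tau$ give distinct monomials in the $z_x$. So every nonzero linear statistic supported on these words has $\langle\omega,F\rangle\ne0$ for almost all $z$. The argument following (17) now gives (C1) in layer $\tau$. ∎

### C.4 Proof of Theorem 4

In each construction, the only reward $Y$ is paid at a fixed time $t^*$, and earlier actions do not affect the environment. The zero table solves (2) if
$$
\sum_{t\le t^*}\lambda^{t^*-t}\ \mathbb E\big[Y\,\mathbf 1\{x_t=x,\ m_t=m\}\big]=0\qquad\text{for all }(x,m),
\tag{19}
$$
where $0^0=1$. On the observation $o$, a $k$-state controller updates its memory by the stochastic matrix
$$
M_o(m,m')=\sum_a\pi(a\mid o,m)\,\mu(m'\mid o,a,m).
$$

A *block* of size $N$ shows the symbols $1,\dots,N$ in uniformly random order. To generate it, the hidden state records the set of symbols shown, the current symbol, and the parity of the inversions so far.

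**(i)** There is one action. The environment shows a fair coin $\xi\in\{\pm1\}$, and then a block of size $2k-2$ with permutation $\sigma$. Finally it shows one of two new symbols $\uparrow,\downarrow$. Here $p(\uparrow\mid\xi)$ equals $2/3$ for $\xi=1$ and $1/3$ for $\xi=-1$. The reward is
$$
Y=\frac{\xi\operatorname{sgn}(\sigma)}{p(\uparrow\mid\xi)}\ \text{ on }\uparrow,\qquad\qquad Y=-\frac{\xi\operatorname{sgn}(\sigma)}{p(\downarrow\mid\xi)}\ \text{ on }\downarrow .
$$

Given everything before the last observation, $Y$ has mean zero. So the terms of (19) with $t<t^*$ vanish. The term $t=t^*$ is a multiple of coordinate $m$ of
$$
\nu\,(M_+-M_-)\,S_{2k-2}(M_1,\dots,M_{2k-2}).
$$
The row vector $\nu(M_+-M_-)$ has sum zero. Such vectors form a space of dimension $k-1$ that every stochastic matrix preserves. By the Amitsur–Levitzki theorem, $S_{2k-2}$ annihilates this space. (For $k=1$ the space is zero.) Hence (19) holds.

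Neither $\uparrow$ nor $\downarrow$ has a twin other than itself. Condition (C1) would therefore make the value at $\uparrow$ independent of the history. Since this value takes both signs, the environment is not blind.

**(ii)** Show two independent blocks of size $2k$, with permutations $\sigma,\sigma'$, followed by a new symbol. The actions are $\pm1$, and the last action $a$ earns $Y=a\operatorname{sgn}(\sigma)\operatorname{sgn}(\sigma')$. It suffices to record the block index, the set, the current symbol and one running sign, and to add two final states. This takes at most $8k4^k+2$ states.

For every $t$, one of the two blocks does not contain the time $t$. Write $\mathbb E[Y\mathbf 1\{x_t=x,m_t=m\}]$ as an average of matrix products, and sum first over the permutation in that block. This produces the factor $S_{2k}(M_1,\dots,M_{2k})=0$.

So (19) holds for every λ, and summing over the final entries gives $\mathbb E\,Y=0$. A policy that remembers both permutations always earns $1$.

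**(iii)** Use a single block. The term $t=t^*$ vanishes as in (ii). This proves $\mathbb E\,Y=0$, as well as (19) for $\lambda=0$.

For $\lambda=1$, let $o$ be a symbol of the block. It occurs exactly once. The sum in (19) is therefore a linear function of
$$
S_{2k}(M_1,\dots,M_{o-1},E,M_{o+1},\dots,M_{2k}),
$$
where $E$ has row $m$ equal to $\pi(a\mid o,m)\,\mu(\cdot\mid x,m)$ and all other rows zero. This is again zero. ∎

### C.5 Proof of Theorem 5

**Upper bound.** Take $F$ and $\ell$ as in the proof of Lemma 3, where we may assume $1\le\ell\le n-1$. Regard the letters as variables. The polynomial $\sum_{|g|=\ell}F(g)\,g$ has a branching program with $2+n(\ell-1)\le n^2$ vertices.

This polynomial therefore takes a nonzero value on some matrices $K_x$ of size $I(n^2)+1$. Taking $y_x=K_xy$, with suitable $\zeta$ and $y$, makes (7) nonzero. Hence $I(n^2)+1$ is faithful, and the proof of Theorem 2 gives $k_{\rm st}(n)\le I(n^2)+5$.

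**Lower bound.** We may assume $k=I(s)\ge1$. Let a program with at most $s$ vertices compute a nonzero polynomial $f$ of degree $\ell$ that vanishes on $k\times k$ matrices. Rescale it so that, for each vertex and each variable, the absolute coefficients on the outgoing edges sum to at most one. We carry the signs in pairs of aliased states, as in Turakainen (1969).

The environment has one action. Its states are the pairs (vertex, sign), together with two final states, and it starts at (source, $+$).

- A vertex other than the sink emits a uniformly random variable. The state then follows an edge with probability equal to the absolute coefficient of that variable, and the sign is multiplied by the sign of the coefficient. With the remaining probability the episode ends.
- The sink emits a fair coin $\xi\in\{\pm1\}$, multiplies the sign by $\xi$, and moves to the final state with that sign.
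- A final state emits a new symbol $\bot$, pays its sign as the reward $Y$, and ends the episode.

Set $Y=0$ if the episode ends early. For any word of $\ell$ variables followed by $\xi$, the expectation of $Y$ times the indicator of that word is a fixed positive constant, times $\xi$, times the coefficient of the word in $f$.

In (19), the terms with $t<\ell$ vanish because the coin is fair. The terms $t=\ell$ and $t=\ell+1$ contain the factor $\nu f(M)=0$. So every $k$-state controller has $\Lambda=0$.

The symbol $\bot$ has no twin other than itself, and its value takes both signs because $f\ne0$. Thus (C1) fails, the environment is not blind, and $k_{\rm st}(2s+2)>I(s)$. ∎
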